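\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}

\title{Efficient debiased estimators of hazard ratios for every bounded kernel and under frailty of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayakawa and Asai proposed debiased estimators of hazard ratios in an exponential hazard model whose covariate effect lies in a reproducing-kernel Hilbert space. Their convergence theory assumes a Hilbert-norm rate $n^{-\beta}$ with $\beta>63/154$ and a source condition on the Hessian. We remove both assumptions. For every bounded kernel and arbitrary predictable covariate and bounded treatment paths on a finite time interval, we construct an asymptotically normal, efficient estimator whenever the efficient information is nonsingular. When it is singular, no regular root-$n$ estimator exists. We also show that the assumed Hilbert-norm rate cannot be deduced from the model, for any $\beta>0$. Under entropy and stability conditions, which we verify for common designs, we then extend the characterization to a latent frailty of unknown distribution. The extension covers the singular point at which the latent variable has no effect.
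\end{abstract}

\keywords{survival analysis; hazard ratio; kernel method; semiparametric efficiency; frailty}
\maketitle

\section{Introduction}
Selection of the less frail subjects into later risk sets makes Cox hazard ratios hard to interpret \cite{Hernan,Martinussen}. Hayakawa and Asai \cite{HA} therefore dropped the baseline hazard and modeled the hazard as $\exp(\theta'A_t+f(X_t))$, with $f$ in a reproducing-kernel Hilbert space (RKHS). Their main result (Propositions 2 and 4 there) verifies conditions of debiased machine learning \cite{DML} for a score built from the regularized Hessian. It rests on their Assumption 9, which they leave as a conjecture. That assumption requires the estimators of $f$ and of the Hessian to converge in norm at rate $n^{-\beta}$, and their proof needs $\beta>63/154$. It also requires the projection of the treatment on the covariates to belong to the RKHS. They further treat a binary latent risk factor, assuming identifiability, and name singular latent models as an open difficulty.

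Conditions of this kind are common. Efficiency in partially linear hazard models and kernel likelihood models is usually proved for a smooth least favorable direction \cite{Huang,Zhong,Cheng}. Recent orthogonal methods impose sparsity \cite{Fan} or convergence rates for the debiasing weight \cite{Singh,vdL}. The closest results without such rates are those of Hirshberg and Wager \cite{HW} and Gu {\it et al.} \cite{Gu}, who balance the regressors within the sample to estimate linear functionals of a regression function. Their arguments do not carry over directly, because the risk set depends on the outcome and the hazard is nonlinear in $f$. For frailty, Kosorok {\it et al.} \cite{KLF} treat one-parameter families. An unspecified frailty without a baseline hazard leads to an accelerated failure time model \cite{RT}. Tang {\it et al.} \cite{Tang} estimate such models efficiently when the covariates enter linearly. Okuno {\it et al.} \cite{Okuno} allow a nonparametric effect of time-fixed covariates, under $n^{-1/4}$ and product-rate assumptions.

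Here we show that, in the model of Ref.~\cite{HA}, nonsingular information is necessary and sufficient for regular root-$n$ estimation, and that the efficiency bound is then attained. No rate, source condition, eigenvalue decay or positivity is assumed, and the efficient weight may be unbounded. We obtain the same conclusion under an unspecified frailty, with time-dependent treatment and a nonparametric covariate effect, at the cost of two further conditions.

Section \ref{model} defines the model. Section \ref{debias} states the main result (Proposition 1) and shows that the rate in Assumption 9 can fail (Proposition 2). Section \ref{latent} treats frailty (Proposition 3), and section \ref{algo} gives the algorithm. Section \ref{concrete} verifies the frailty conditions for two kinds of data (Propositions 4 and 5), and section \ref{disc} discusses limitations. Proofs are in the appendices.

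\section{Theories and Methods}
\subsection{Exponential hazard model and its information}\label{model}
We observe $n$ i.i.d.\ subjects on $[0,\tau]$, with $\tau<\infty$. A subject has event time $T$ and censoring time $C\le\tau$. Put $N_t=1\{T\le t\wedge C\}$ and $Y_t=1\{t\le T\wedge C\}$. The treatment $A_t\in\R^p$ is bounded, and the covariate $X_t$ takes values in a measurable space $\mathcal X$. Both are predictable for the subject's observed filtration $(\mathcal F_t)$ and are recorded while $Y_t=1$. All kernels are measurable and have separable RKHSs.

For a kernel $k$, let $\cE=\R^p\times\cH_k$, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. For $\eta=(\theta,f)\in\cE$, the hazard is
\begin{equation}\label{m1}
\lambda^\eta_t=\exp(\theta'A_t+f(X_t))=\exp\la\eta,\Phi_t\ra,\qquad \Phi_t=(A_t,k(X_t,\cdot)).
\end{equation}
We write $\Psi^\eta=\partial_\eta\ln\lambda^\eta$, which equals $\Phi$ in this model. A star, hat or tilde on a quantity means evaluation at $\eta^*$, $\widehat\eta$ or $\widetilde\eta$.

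\medskip\noindent{\bf Assumption 1 (model).} {\it The kernel $k$ is bounded, and $M_t=N_t-\int_0^tY\lambda^*$ is a martingale for some $\eta^*=(\theta^*,f^*)\in\cE$.}\medskip

The person-time measure on predictable sets is $\mu(B)=\E\int_0^\tau 1_BY_t\,dt$, and $\|\cdot\|_a$ is the norm of $L^a(\mu)$. Let $P_\eta$ be the law whose density with respect to the true law is
\begin{equation}\label{lr}
\exp\left\{\int\ln(\lambda^\eta/\lambda^*)\,dN-\int(\lambda^\eta-\lambda^*)Y\,dt\right\}.
\end{equation}
Under $P_\eta$ the intensity of $N$ is $Y\lambda^\eta$, while the mechanisms generating treatment, covariates and censoring are unchanged \cite{ABGK}.

\medskip\noindent{\bf Definition 1 (efficient information and weight).} {\it Project the $\theta$-block of $\Psi^*$, in $L^2(\lambda^*d\mu)$, on the closure of $\{\la(0,f),\Psi^*\ra\}_f$, and call the residual $A^\perp$. Set $\cI=\int A^\perp A^{\perp\prime}\lambda^*d\mu$. If $\cI$ is nonsingular, set $w^*=\cI^{-1}A^\perp$.}\medskip

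Let $\ee_j\in\cE$ be the $j$th coordinate vector of $\theta$. Then $w^*_j$ lies in the closure of $\{\la v,\Psi^*\ra\}_{v\in\cE}$, and
\begin{equation}\label{riesz}
\int w^*_j\la v,\Psi^*\ra\lambda^*d\mu=\la\ee_j,v\ra\qquad(v\in\cE).
\end{equation}

\subsection{Debiasing without convergence assumptions}\label{debias}
Given an estimate $\widetilde\eta$ and a predictable weight $u$, we add to $\widetilde\theta$ the average of $\int u\,(dN/\widetilde\lambda-Y\,dt)$ over fresh subjects. With $\delta=\eta^*-\widetilde\eta$ bounded, the $j$th coordinate of the result has conditional bias
\begin{equation}\label{bias}
\Big\la\int u_j\Phi\,d\mu-\ee_j,\ \delta\Big\ra+O\Big(\int|u_j|\la\delta,\Phi\ra^2d\mu\Big).
\end{equation}
We control the two terms separately. One pass of averaged stochastic gradient descent makes the imbalance $\int u_j\Phi\,d\mu-\ee_j$ of order $n^{-1/2}$, however slowly $u$ converges. We then fit $\widetilde\eta$ with the likelihood weighted by $1+|u|$, which makes the second term negligible even for unbounded $w^*$. Section \ref{algo} defines the resulting estimator $\overline\theta$ and its variance estimator $\widehat\Sigma$.

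\medskip\noindent{\bf Proposition 1 (main result).} {\it Let Assumption 1 hold.

(a) If $\cI$ is nonsingular, then
\begin{equation}\label{main}
\sqrt n(\overline\theta-\theta^*)=\frac1{\sqrt n}\sum_{i=1}^n\int w_i^*\,dM_i+o_p(1)\ \overset{d}{\to}\ \mathrm{Normal}(0,\cI^{-1}),
\end{equation}
and $\widehat\Sigma\overset{p}{\to}\cI^{-1}$. The estimator is regular and semiparametrically efficient.

(b) If $\cI$ is singular, then for every $x>0$ there is $v\in\cE$ such that all estimators $\check\theta_n$ satisfy
\[
\liminf_{n\to\infty}\ \max_{\eta\in\{\eta^*,\,\eta^*+v/\sqrt n\}}P_\eta\big(\sqrt n\,|\check\theta_n-\theta|>x\big)\ge\tfrac13 .
\]
In particular, no regular root-$n$ estimator exists.}
\begin{proof} See Appendices \ref{appA} and \ref{appB}. \end{proof}

\noindent{\bf Remark 1-1.} Nonsingularity of $\cI$ is already needed in Ref.~\cite{HA}, since $\cI$ is the limit of the Jacobian of their score as its ridge parameter vanishes. Their source condition says in addition that $A-A^\perp$ belongs to $\cH_k$. For a Gaussian kernel, this forces a real-analytic dependence on the covariates. Proposition 1 places no restriction on $A-A^\perp$.

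\noindent{\bf Remark 1-2.} Suppose that the coordinates of $A$ indicate mutually exclusive treatments. Let $\mu_j$ and $\mu_0$ be the person-time measures of $X$ under treatment $j$ and under no treatment. Then $\|c'A+f(X)\|_2^2\ge\frac12c_j^2(\mu_j\wedge\mu_0)(\mathcal X)$ for every $f$. Thus $\cI$ is nonsingular as soon as no $\mu_j$ is singular with respect to $\mu_0$. For the additive multiple-kernel models of Ref.~\cite{HA}, $\cI$ is the information of the additive model itself, and it can be nonsingular without any overlap.

The rate clause of Assumption 9 is a real restriction, whichever estimator is used.

\medskip\noindent{\bf Proposition 2.} {\it Let Assumption 1 hold, and let $\{f(X):f\in\cH_k\}$ be infinite-dimensional in $L^2(\mu)$. For every sequence of estimators $\widehat f_n$ there is $f\in\cH_k$ such that, for all $\beta,c>0$,
\[
\liminf_{n\to\infty}P_{(\theta^*,f)}\big(\|\widehat f_n-f\|_{\cH_k}\le cn^{-\beta}\big)\le\tfrac12 .
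\]}
\begin{proof} See Appendix \ref{appC}. \end{proof}

\subsection{Extension to latent variables of unknown distribution}\label{latent}
Now let an unobserved, time-independent frailty $W>0$ multiply the hazard (\ref{m1}). Its law given the baseline history may depend on a time-fixed subvector $V\in[0,1]^q$ of the covariate, where $q=0$ is allowed. As in the marginal likelihood of Ref.~\cite{HA}, treatment, covariates and censoring evolve without reference to $W$, given the observed past. Put
\[
L(\xi,z)=\E[e^{-zW}\mid V=\xi],\qquad \varphi_\xi(z)=-\ln L(\xi,z),\qquad \Lambda_t=\int_0^te^{\theta'A+f(X)} .
\]
After averaging over $W$, the cumulative hazard is $H_t=\varphi_V(\Lambda_t)$. Differentiation shows that the observed hazard satisfies
\begin{equation}\label{frail}
\ln\lambda_t=\theta'A_t+f(X_t)+g(V,H_t),\qquad g(\xi,h)=\ln\varphi_\xi'(\varphi_\xi^{-1}(h)).
\end{equation}
Writing the hazard as a function of its own integral is a known device \cite{BN,Tang}. Its advantage here is that the frailty law enters only through the additive term $g$. The binary model of Ref.~\cite{HA} has $W=e^{\kappa Z}$, with $Z\in\{0,1\}$ logistic in $V$. It is singular at $\kappa=0$, where the logistic coefficients are not identified, but in Eq.~(\ref{frail}) this is just the point $g=0$.

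We therefore take a kernel $K$ on $\mathcal X\times[0,\infty)$, set $\cE=\R^p\times\cH_K$, and define, for $\eta=(\theta,F)$,
\begin{equation}\label{m2}
\lambda_t^\eta=\exp\big(\theta'A_t+F(X_t,H_t^\eta)\big),\qquad H_t^\eta=\int_0^t\lambda^\eta .
\end{equation}
The definitions of $\Psi^\eta$, $P_\eta$, $\cI$ and $w^*$ are unchanged. We say that a kernel has {\it entropy exponent} $\rho>0$ if the unit ball of its RKHS can be covered by $\exp(O(\epsilon^{-2\rho}))$ supremum-norm balls of radius $\epsilon$.

\medskip\noindent{\bf Assumption 2 (latent model).} {\it Each $F\in\cH_K$ is twice continuously differentiable in $h$, and $F$, $\partial_hF$, $\partial_h^2F$ are uniformly bounded over the unit ball. The kernel $K$ has entropy exponent $\rho<1$. The intensity of $N$ is $Y\lambda^*$, with $\lambda^*$ given by Eq.~(\ref{m2}) for some $\eta^*\in\cE$.}

\medskip\noindent{\bf Assumption 3 (stability).} {\it There are $s\in(\rho,1]$ and $c_0<\infty$ such that, with $a=2+2s$ and $b=a/s$,
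\[
\|\partial_hF(X,H^*)\|_b\le c_0\,\|\theta'A+F(X,H^*)\|_a^s\qquad\text{whenever }\|(\theta,F)\|\le1 .
\]}

Assumption 3 says that dependence on the cumulative hazard cannot be imitated by the current treatment and covariates. Section \ref{concrete} gives sufficient conditions.

\medskip\noindent{\bf Proposition 3.} {\it Under Assumptions 2 and 3, both parts of Proposition 1 hold for model (\ref{m2}), with the latent-model version of the algorithm. The matrix $\cI$ is nonsingular if and only if no $c'A$ with $c\ne0$ is an $L^2(\mu)$ limit of processes $F(X,H^*)$, $F\in\cH_K$.}
\begin{proof} See Appendix \ref{appD}. \end{proof}

\noindent{\bf Remark 2-1.} The overlap criterion of Remark 1-2 applies here with $(X,H^*)$ in place of $X$.

\noindent{\bf Remark 2-2.} Assumption 3 cannot simply be deleted. Let $A$ be a time-fixed fair Bernoulli variable, $X_t=t$ and $C=\tau$. Let $\cH_K$ be spanned by $1$, $x$ and a smooth bounded function equal to $h$ on $[0,\tau]$. For every $\alpha$, the parameter with $\theta=0$ and $F(x,h)=\alpha(x-h)$ on this range gives $\lambda\equiv1$. Its efficient weight is proportional to $(A-\frac12)e^{-\alpha t}$. A single law would thus need different influence functions in Eq.~(\ref{main}), which is impossible.

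\subsection{Estimation algorithm}\label{algo}
Discard at most three subjects so that $n=4m$, and split the sample into four folds of size $m$. Write $\widehat\E_l$ for the average over fold $l$.

\medskip\noindent{\bf Step 1: Pilot estimate.} In model (\ref{m1}), let $\widehat\eta$ minimize
\begin{equation}\label{ridge}
\widehat\E_l\int\omega\,\{\lambda^\eta Y\,dt-\ln\lambda^\eta\,dN\}+\frac{\|\eta\|^2}{2\sqrt m},
\end{equation}
with $l=1$ and $\omega=1$.

In model (\ref{m2}), we instead compare observed and expected event counts at many scales. For integers $R,j\ge1$, put $\epsilon_j=2^{-j}$. Let $\mathcal N_{R,j}$ be a smallest subset of $\{\|\eta\|\le R\}$ whose hazards approximate every hazard from that ball within $\epsilon_j$, uniformly over paths and times. Put $\ell_{R,j}=R+j+2\ln|\mathcal N_{R,j}|$. Let $\mathcal B_{R,j}$ consist of the predictable sets $\{\lambda^{\eta_1}-\lambda^{\eta_2}>5\epsilon_j\}$ with $\eta_1,\eta_2\in\mathcal N_{R,j}$. Let $O_B$, $E_B^\eta$ and $Y_B$ be the sums over fold 1 of $\int1_B\,dN$, $\int1_B\lambda^\eta Y\,dt$ and $\int1_BY\,dt$. Define
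\[
Q(\eta)=\sup_{R,j}\ \max_{B\in\mathcal B_{R,j}}\frac{\epsilon_j}{\ell_{R,j}}\big(|O_B-E_B^\eta|-\epsilon_jY_B\big)_+ ,
\]
and let $\widehat\eta$ minimize $Q(\eta)+\|\eta\|$ to within 1. This criterion is continuous, so $\widehat\eta$ can be chosen measurably from a countable dense set.

\medskip\noindent{\bf Step 2: Weights.} Let $1/\gamma$ be a fixed positive continuous function of $\|\widehat\eta\|$ that bounds $\int_0^\tau\|\widehat\Psi\|^2\widehat\lambda\,dt$ on every path. In model (\ref{m1}), $1/\gamma=\tau\phi_0^2e^{\phi_0\|\widehat\eta\|}$ will do, where $\phi_0$ bounds $\|\Phi\|$. For the subjects of fold 2, form the Hessians $J_i=\int\widehat\Psi_i\otimes\widehat\Psi_i\,\widehat\lambda_iY_i\,dt$. For each $j\le p$, compute
\begin{equation}\label{sgd}
v_0=0,\qquad v_i=v_{i-1}+\gamma(\ee_j-J_iv_{i-1}),\qquad \overline v=\frac1m\sum_{i=0}^{m-1}v_i .
\end{equation}
Set $\widehat w_j=\la\overline v,\widehat\Psi\ra$ and $u=\widehat\lambda\widehat w$.

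\medskip\noindent{\bf Step 3: Refitting.} In model (\ref{m1}), let $\widetilde\eta$ minimize Eq.~(\ref{ridge}) with $l=3$ and $\omega=1+|u|$. In model (\ref{m2}), set $\widetilde\eta=\widehat\eta$.

\medskip\noindent{\bf Step 4: Debiased estimate and variance.} Compute
\[
\theta^\dagger=\widetilde\theta+\widehat\E_4\int u\,(dN/\widetilde\lambda-Y\,dt),\qquad \Sigma^\dagger=\widehat\E_4\int\widehat w\widehat w'\,dN .
\]
Average these over the four cyclic rotations of the folds to obtain $\overline\theta$ and $\widehat\Sigma$.

\medskip\noindent{\bf Remark 3.} Equation (\ref{sgd}) is constant-step averaged gradient descent \cite{BM,DB}. The covariance induction in Lemma 1 follows the style of Ref.~\cite{Jain}, and sequentially built debiasing weights appear in Ref.~\cite{Desh}. The statistic $Q$ combines sets of Yatracos type \cite{Yat} with a multiscale residual criterion in the spirit of Nemirovski \cite{Nem}.

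\section{Results for Concrete Frailty Models}\label{concrete}
In this section the data follow Eq.~(\ref{frail}) with $f^*\in\cH_k$. We use $K=k+k_g$, where $k_g$ is a kernel in $(\xi,h)$. On a bounded subset of $\R^d$, finite sums of Gaussian, linear and constant kernels have every entropy exponent $\rho>0$, because their unit balls are bounded in every $C^j$ norm. The Sobolev kernel of order $\nu>d/2$ on a $d$-dimensional cube has exponent $d/(2\nu)$ \cite{BS}.

\subsection{Records updated at visits}
\noindent{\bf Proposition 4.} {\it Let $k$ have entropy exponent $\rho_0<1$. Choose an integer $l\ge2$ with $1-1/l>\rho_0$, and put $\nu=l+q+1$. Let $k_g$ be the Sobolev kernel of order $\nu$ in $(\xi,e^{-h})\in[0,1]^{q+1}$, and suppose that $L\in C^{\nu+1}([0,1]^q\times[0,\infty))$.

Suppose also that there are stopping times $0=t_0\le t_1\le\cdots\uparrow\infty$ such that $(A,X)$ is constant and $\mathcal F_{t_j}$-measurable on $(t_j,t_{j+1}]$, and that for some $\Delta,c>0$,
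\[
P(t_{j+1}\wedge T\wedge C\ge t_j+\Delta\mid\mathcal F_{t_j})\ge c\quad\text{on }\{t_j<T\wedge C\}.
\]
Then Assumptions 2 and 3 hold, with $s=1-1/l$.}
\begin{proof} See Appendix \ref{appE}. \end{proof}

The visit condition holds for monthly records censored at month ends. It also holds for time-fixed variables if $P(C\ge\Delta\mid\mathcal F_0)$ is bounded away from zero. For Gaussian and linear kernels and a frailty independent of the baseline history, one may take $l=2$ and $q=0$. The only requirement on the frailty law is then $\E W^4<\infty$.

\subsection{Continuously changing covariates}
Fix an upper bound $\overline h$ for $H^*$. Let $\chi:[0,\infty)\to[0,\overline h+1]$ be smooth, with bounded derivatives, and equal to the identity on $[0,\overline h]$. Let $\Omega$ be a complex $\epsilon$-neighborhood of $[0,1]^q\times[0,\overline h+1]$. Let $k_g$ be the reproducing kernel of the square-integrable holomorphic functions on $\Omega$ that are real at real points, evaluated at $(\xi,\chi(h))$.

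\medskip\noindent{\bf Proposition 5.} {\it Let $k$ be a finite sum of Gaussian, linear and constant kernels on a bounded subset of $\R^d$. Let $L$ extend real-analytically to a neighborhood of $[0,1]^q\times[0,\infty)$, and let $V$ have a Lebesgue density if $q\ge1$. Suppose that, under $\mu$, the conditional law of $H^*$ given $(A,X)$ has a nonzero absolutely continuous part on a set of positive measure. Then Assumptions 2 and 3 hold for all sufficiently small $\epsilon$.}
\begin{proof} See Appendix \ref{appE}. \end{proof}

The binary frailty of Ref.~\cite{HA}, with bounded baseline covariates, meets the conditions on $L$ in both propositions. This holds at all parameter values, including $\kappa=0$.

\section{Discussion}\label{disc}
For the model without latent variables, Proposition 1 replaces Assumption 9 of Ref.~\cite{HA} by the one condition that any regular estimator needs. The estimator differs from theirs, and we make no claim about their score outside their assumptions. Ours requires two convex fits and one pass of gradient descent per coefficient in each rotation, with no unknown tuning constant. The causal reading of $\theta$ is that of Ref.~\cite{HA}; under frailty it is conditional on $W$.

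Several limitations remain. Follow-up is bounded, and the limits are taken at a fixed law and along its local alternatives. Proposition 3 needs entropy and stability conditions, so its hypotheses are not nested with those for a parametric latent model. Its efficiency statement refers to model (\ref{m2}), which also contains hazards that are not frailty mixtures. Finally, we know no fast algorithm for the multiscale pilot, and we report no simulations.

\appendix
\section{Construction of the weights}\label{appA}
In the appendices, $\lesssim$ and $O(\cdot)$ hide constants that depend only on the model and on a bound for the norms of the parameters involved. All estimated parameters will have norm $O_p(1)$, so we may argue on events where such a bound holds. We condition on earlier folds without comment. We often use the isometry $\E\|\int z\,dM\|^2=\int\|z\|^2\lambda^*d\mu$ for predictable $z$.

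\medskip\noindent{\bf Lemma 1.} {\it Let $J_1,\dots,J_m$ be i.i.d.\ positive-semidefinite operators on $\cE$ with $\mathrm{tr}\,J_i\le1$. Let $J=\E J_1$ have eigenvalues $\sigma_l$, and put $|v|_J^2=\la v,Jv\ra+\|v\|^2/m$. Run Eq.~(\ref{sgd}) with $\gamma=1$ and an arbitrary $\ee\in\cE$. Suppose that $|\la\ee-Jv^\circ,v\ra|\le\epsilon|v|_J$ for all $v$. Then, with absolute constants and for every fixed $\delta$,
\begin{align}
\E\|J^{1/2}(\overline v-v^\circ)\|^2&\lesssim\epsilon^2+\|v^\circ\|^2\sum_l\min(\sigma_l,1/m),\label{A1}\\
m\,\E\la J\overline v-\ee,\delta\ra^2&\lesssim\epsilon^2\|\delta\|^2+\|v^\circ\|^2|\delta|_J^2 .\label{A2}
\end{align}
If $v^\circ=0$, then also $m\,\E\|J\overline v-\ee\|^2\lesssim\epsilon^2$.}

\begin{proof}
Summing the recursion gives
\begin{equation}\label{A3}
J\overline v-\ee=-\frac{v_m}{m}+\frac1m\sum_{i=1}^m(J-J_i)v_{i-1}.
\end{equation}
The summands are martingale differences, and $\E\|(J-J_i)v\|^2\le\E\|J_iv\|^2\le\la v,Jv\ra$ for fixed $v$. The iterates are linear in $\ee=(\ee-Jv^\circ)+Jv^\circ$, so two cases suffice.

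{\it Case $v^\circ=0$.} Taking $v=\ee$ in the hypothesis gives $\|\ee\|^2\le2\epsilon^2$. Since $(1-J_i)^2\le1-J_i$ and $|(1-J)v|_J\le|v|_J$,
\begin{align*}
\E[\|v_i\|^2\mid v_{i-1}=v]&\le\|v\|^2-\la v,Jv\ra+2\epsilon|v|_J+2\epsilon^2\\
&\le\Big(1+\frac1{2m}\Big)\|v\|^2-\frac12\la v,Jv\ra+4\epsilon^2 .
\end{align*}
Hence $\E\|v_i\|^2\le7m\epsilon^2$ for $i\le m$. Summing over $i$ then gives $\sum_{i<m}\E\la v_i,Jv_i\ra\le16m\epsilon^2$. Convexity yields Eq.~(\ref{A1}). Equation (\ref{A3}) yields the norm bound, and hence Eq.~(\ref{A2}).

{\it Case $\ee=Jv^\circ$.} By scaling, take $\|v^\circ\|=1$. Write $v_i-v^\circ=x_i+y_i$, where $x_0=-v^\circ$, $y_0=0$ and
\[
x_i=(1-J_i)x_{i-1},\qquad y_i=(1-J_i)y_{i-1}+(J-J_i)v^\circ .
\]
Clearly $\|x_i\|\le1$ and $\E y_i=0$. We claim that $\E\la y_i,\delta\ra^2\le\|\delta\|^2$ for all $\delta$. As $y_{i-1}$ is centered and independent of $J_i$, the cross term vanishes, and induction gives
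\[
\E\la y_i,\delta\ra^2\le\E\|(1-J_i)\delta\|^2+\E\|J_i\delta\|^2\le\|\delta\|^2 .
\]
Thus $\E\la\overline v-v^\circ,\delta\ra^2\le4\|\delta\|^2$ and $\E\la v_i,\delta\ra^2\le9\|\delta\|^2$. By Eq.~(\ref{A3}) and the independence of $v_{i-1}$ and $J_i$,
\[
\E\la J\overline v-\ee,\delta\ra^2\le\frac{18\|\delta\|^2}{m^2}+\frac{18}{m}\E\|(J-J_1)\delta\|^2\le\frac{18}{m}|\delta|_J^2 ,
\]
which is Eq.~(\ref{A2}). For a unit eigenvector $\delta_l$ of $J$, these bounds show that $\sigma_l\E\la\overline v-v^\circ,\delta_l\ra^2$ is at most $4\sigma_l$, and at most $36/m$ when $\sigma_l\ge1/m$. Summing over $l$ gives Eq.~(\ref{A1}).
\end{proof}

From now on $J=\int\widehat\Psi\otimes\widehat\Psi\,\widehat\lambda\,d\mu$ and $|v|_*=\|\la v,\Psi^*\ra\|_2+\|v\|/\sqrt m$. We fix a coordinate $j$ and omit it.

\medskip\noindent{\bf Lemma 2.} {\it In either model, suppose that $\cI$ is nonsingular, that $\|\widehat\eta\|=O_p(1)$, and that
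\begin{equation}\label{P}
\|\widehat\lambda-\lambda^*\|_\infty+\|\widehat\Psi-\Psi^*\|_\infty+\sup_{v\ne0}\frac{\|\la v,\widehat\Psi-\Psi^*\ra\|_2}{|v|_*}=o_p(1).
\end{equation}
Then $\|\widehat w-w^*\|_2=o_p(1)$ and $\|J\overline v-\ee\|=O_p(m^{-1/2})$. Moreover, $\la J\overline v-\ee,\delta\ra=o_p(m^{-1/2})$ whenever $\delta$ depends only on fold 1, $\|\delta\|=O_p(1)$ and $\la\delta,J\delta\ra=o_p(1)$.}

\begin{proof}
Apply Lemma 1 to $\gamma J_i$ and $\gamma\ee$, conditionally on fold 1. Both $\gamma$ and $1/\gamma$ are $O_p(1)$. By Eq.~(\ref{P}), the norms $|\cdot|_{\gamma J}$ and $|\cdot|_*$ are equivalent up to $O_p(1)$ factors. For fixed $v^\circ$, Eq.~(\ref{riesz}) gives
\[
\la\ee-Jv^\circ,v\ra=\int\big\{w^*\lambda^*\la v,\Psi^*\ra-\la v^\circ,\widehat\Psi\ra\widehat\lambda\la v,\widehat\Psi\ra\big\}d\mu .
\]
So the hypothesis of Lemma 1 holds with
\[
\epsilon=O_p(1)\,\|w^*-\la v^\circ,\Psi^*\ra\|_2+o_p(1),
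\]
where the $O_p(1)$ factor does not depend on $v^\circ$. The choice $v^\circ=0$ proves the bound on $\|J\overline v-\ee\|$.

For any orthogonal projection $\Pi$ of finite rank, the eigenvalues of $\gamma J$ satisfy
\[
\sum_l\min(\sigma_l,1/m)\le\frac{\mathrm{rank}\,\Pi}{m}+\gamma\int\|(1-\Pi)\widehat\Psi\|^2\widehat\lambda\,d\mu .
\]
Let $m\to\infty$ and then let $\Pi$ increase to the identity. By Eq.~(\ref{P}) and dominated convergence, the left side is $o_p(1)$. For fixed $v^\circ$, the terms containing $\|v^\circ\|^2$ in Eqs.~(\ref{A1}) and (\ref{A2}) are therefore $o_p(1)$. Since $\|w^*-\la v^\circ,\Psi^*\ra\|_2$ can be made arbitrarily small, the other two assertions follow.
\end{proof}

\section{Proof of Proposition 1}\label{appB}
Suppose first that $\cI$ is nonsingular. Put $G_\omega=\int\omega\,\Phi\otimes\Phi\,d\mu$, and let $\cE_0$ be the orthogonal complement of the null space of the trace-class operator $G_1$. Then $\Phi\in\cE_0$ $\mu$-almost everywhere. By Eq.~(\ref{riesz}), null vectors of $G_1$ have zero $\theta$-component. Projecting $\eta^*$ on $\cE_0$ thus changes neither $\theta^*$ nor the law of the data, and we assume $\eta^*\in\cE_0$.

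\medskip\noindent{\bf Lemma 3.} {\it Let $\omega\ge1$ be a bounded predictable weight built from folds other than $l$. Suppose that $\|\omega-\omega_\infty\|_2=o_p(1)$ for a fixed $\omega_\infty\in L^2(\mu)$. The minimizer $\check\eta$ of Eq.~(\ref{ridge}) satisfies
\[
\|\check\eta-\eta^*\|=o_p(1),\qquad\int\omega\la\check\eta-\eta^*,\Phi\ra^2d\mu=o_p(m^{-1/2}).
\]}
\begin{proof}
The objective is continuous and strongly convex. Put $\delta=\check\eta-\eta^*$ and $S=\sqrt m\,\widehat\E_l\int\omega\Phi\,dM-\eta^*$. The isometry gives $\|S\|=O_p(1)$. Pairing the first-order condition with $\delta$ gives
\[
\sqrt m\,\widehat\E_l\int\omega\la\delta,\Phi\ra(\lambda^{\check\eta}-\lambda^*)Y\,dt+\|\delta\|^2=\la S,\delta\ra .
\]
The first term is nonnegative, so $\|\delta\|\le\|S\|=O_p(1)$. The mean value theorem now gives $\la\delta,\Phi\ra^2\lesssim\la\delta,\Phi\ra(\lambda^{\check\eta}-\lambda^*)$. The empirical version of $G_\omega$ has mean squared Hilbert--Schmidt error $O(\|\omega\|_2^2/m)$. Therefore
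\begin{equation}\label{B1}
\sqrt m\,\la\delta,G_\omega\delta\ra+\|\delta\|^2\le O_p(1)\,\la S,\delta\ra .
\end{equation}
In particular, $\la\delta,G_1\delta\ra=o_p(1)$.

Let $\Pi$ project on finitely many eigenvectors of $G_1$ with positive eigenvalues. Then $\|\Pi\delta\|=o_p(1)$. The conditional mean of $\|(1-\Pi)S\|^2$ converges in probability to
\[
\int\omega_\infty^2\|(1-\Pi)\Phi\|^2\lambda^*d\mu+\|(1-\Pi)\eta^*\|^2 ,
\]
which tends to zero as the range of $\Pi$ increases to $\cE_0$. Since $|\la S,\delta\ra|\le\|S\|\|\Pi\delta\|+\|(1-\Pi)S\|\|\delta\|$, we get $\la S,\delta\ra=o_p(1)$. Equation (\ref{B1}) finishes the proof.
\end{proof}

\noindent{\it Bias.} Lemma 3 with $\omega=1$ gives $\|\widehat\eta-\eta^*\|=o_p(1)$. Since $\widehat\Psi=\Psi^*=\Phi$, Eq.~(\ref{P}) holds. By Lemma 2, $\|u-\lambda^*w^*\|_2=o_p(1)$, so Lemma 3 applies again with $\omega=1+|u|$. With $\delta=\eta^*-\widetilde\eta$, we have $\lambda^*/\widetilde\lambda-1=\la\delta,\Phi\ra+O(\la\delta,\Phi\ra^2)$ and $\int u\Phi\,d\mu=J\overline v$. Thus Eq.~(\ref{bias}) is
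\[
O_p(m^{-1/2})\|\delta\|+o_p(m^{-1/2})=o_p(m^{-1/2}).
\]

\noindent{\it Stochastic terms.} The difference between $\theta^\dagger-\theta^*$ and its conditional mean is
\[
\widehat\E_4\int\frac{u}{\widetilde\lambda}\,dM+(\widehat\E_4-\E)\int u\Big(\frac{\lambda^*}{\widetilde\lambda}-1\Big)Y\,dt .
\]
We have $\|u/\widetilde\lambda-w^*\|_2=o_p(1)$, so the first term is $\widehat\E_4\int w^*dM+o_p(m^{-1/2})$. The second has conditional variance at most $\tau\|u\|_2^2\|\lambda^*/\widetilde\lambda-1\|_\infty^2/m=o_p(1/m)$. Averaging over rotations proves Eq.~(\ref{main}), since $\int w^*w^{*\prime}\lambda^*d\mu=\cI^{-1}$.

The conditional mean of $\widehat\E_4\int|\widehat w-w^*|^2dN$ is $o_p(1)$. The Cauchy--Schwarz inequality and the law of large numbers then give $\widehat\Sigma\overset{p}{\to}\cI^{-1}$.

\medskip\noindent{\it Efficiency.} Along $\eta^*+zv$, the logarithm of Eq.~(\ref{lr}) is $z\int\la v,\Psi^*\ra dM+O(z^2)$, uniformly over paths. These submodels are thus differentiable in quadratic mean, with scores $\int\la v,\Psi^*\ra dM$. By Eq.~(\ref{riesz}) and the isometry, $\int w^*dM$ lies in the closure of the scores and represents the derivative of $\theta$. It is therefore the efficient influence function. An estimator that is asymptotically linear with this function is regular and efficient \cite[Lemma 25.23]{vdV}.

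\medskip\noindent{\it Singular information.} For parameters in a bounded set, the densities (\ref{lr}) are uniformly bounded. The Kullback--Leibler divergence for one subject therefore satisfies
\begin{equation}\label{KL}
\E_{\eta_1}\int\Big(\lambda^{\eta_1}\ln\frac{\lambda^{\eta_1}}{\lambda^{\eta_2}}-\lambda^{\eta_1}+\lambda^{\eta_2}\Big)Y\,dt\lesssim\|\ln\lambda^{\eta_1}-\ln\lambda^{\eta_2}\|_2^2 .
\end{equation}
If $\cI$ is singular, there are vectors $v$ with $\theta$-component of length $3x$ and with $\|\la v,\Psi^*\ra\|_2$ arbitrarily small. For fixed $v$, the parameter $\eta^*+v/\sqrt n$ is eventually within distance 1 of $\eta^*$. The divergence between the two $n$-sample laws then has upper limit $\lesssim\|\la v,\Psi^*\ra\|_2^2$, with a constant independent of $v$.

By Pinsker's inequality we can choose $v$ so that the total variation distance is eventually at most $1/3$. The two events $\{\sqrt n|\check\theta_n-\theta|\le x\}$ are disjoint, so the two error probabilities sum to at least $2/3$. This proves (b). \qed

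\section{Proof of Proposition 2}\label{appC}
We use a standard hypercube argument. The trace-class operator $\int k(X,\cdot)\otimes k(X,\cdot)\,d\mu$ has infinitely many positive eigenvalues, which tend to zero. Put $n_l=2^{l^2}$, and choose orthonormal eigenfunctions $\phi_l$ with $n_l\|\phi_l(X)\|_2^2\to0$. For a sign sequence $\varsigma$, put
\[
f_\varsigma=\sum_{l\ge1}\varsigma_l2^{-l}\phi_l,\qquad \pi_l(\varsigma)=P_{(\theta^*,f_\varsigma)}\big(\|\widehat f_{n_l}-f_\varsigma\|_{\cH_k}<2^{-l}\big).
\]
Flipping $\varsigma_l$ moves $f_\varsigma$ by $2^{1-l}$. By Eq.~(\ref{KL}), it changes the $n_l$-sample law by $o(1)$ in total variation, uniformly in $\varsigma$. The mean of $\pi_l$ over independent fair signs is thus at most $1/2+o(1)$. By Fatou's lemma, some $\varsigma$ has $\liminf_l\pi_l(\varsigma)\le1/2$. For all $\beta,c>0$, we have $cn_l^{-\beta}<2^{-l}$ eventually. \qed

\section{Proof of Proposition 3}\label{appD}
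Put $\Phi_t(h)=(A_t,K((X_t,h),\cdot))$, and let $\dot\Phi_t(h)$ represent $(\theta,F)\mapsto\partial_hF(X_t,h)$. Write $\Phi^\eta=\Phi(H^\eta)$ and $\dot\Phi^\eta=\dot\Phi(H^\eta)$.

By Assumption 2, Eq.~(\ref{m2}) has a unique solution. By Gronwall's inequality, $\lambda^\eta$ is a Lipschitz function of $(\theta,F)$ on bounded subsets of $\cE$, with $F$ and $\lambda^\eta$ measured in supremum norm. Hence, for each $R$, the nets of Step 1 are finite and $\ell_{R,j}\lesssim\epsilon_j^{-2\rho}$.

Define
\[
(\cV_\eta z)_t=\la\eta,\dot\Phi^\eta_t\ra\int_0^tz\lambda^\eta,\qquad\Psi^\eta=(1-\cV_\eta)^{-1}\Phi^\eta .
\]
We check below that this is the gradient of $\ln\lambda^\eta$. Gronwall's inequality gives $|(1-\cV_\eta)^{-1}z|_t\lesssim|z_t|+\int_0^t|z|$, which also supplies the bound needed to define $\gamma$. Since $Y$ is nonincreasing, $z\mapsto\int_0^\cdot|z|$ has norm at most $\tau$ on every $L^{a'}(\mu)$, $1\le a'\le\infty$. So $1-\cV_\eta$ and its inverse are bounded on these spaces. The criterion for nonsingularity of $\cI$ follows at once.

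We will use the following consequence of compactness. On a totally bounded subset of $L^\infty(\mu)$, convergence to zero in $L^1(\mu)$ implies convergence to zero in $L^\infty(\mu)$.

\medskip\noindent{\bf Lemma 4.} {\it Put $r=\ln\lambda^*-\ln\widehat\lambda$. Then $\|\widehat\eta\|=O_p(1)$, $\|r\|_\infty=o_p(1)$ and $\|r\|_a^a=o_p(1/m)$.}

\begin{proof}
Let $\overline\lambda\ge1$ bound $\lambda^*$. For a predictable set $B$ and real $z$, the exponential martingale gives
\[
\E\exp\{z(O_B-E_B^*)-(e^z-1-z)E_B^*\}=1 .
\]
For $z=\pm\epsilon_j/\overline\lambda$, we have $(e^z-1-z)E_B^*\le z^2\overline\lambda Y_B=|z|\epsilon_jY_B$. Markov's inequality and a union bound give, for $x\ge1$,
\[
P(Q(\eta^*)>\overline\lambda x)\le2\sum_{R,j}|\mathcal N_{R,j}|^2e^{-x\ell_{R,j}}\le2\sum_{R,j}e^{-x(R+j)} .
\]
Thus $Q(\eta^*)=O_p(1)$. By the definition of $\widehat\eta$, also $Q(\widehat\eta)+\|\widehat\eta\|=O_p(1)$.

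Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E e^{-Y_B/\tau}\le e^{-m\mu(B)/(2\tau)}$. The same union bound gives
\begin{equation}\label{D1}
m\mu(B)\le2Y_B+O_p(1)\,\ell_{R,j}\quad\text{simultaneously for all }R,j\text{ and }B\in\mathcal B_{R,j}.
\end{equation}

Work on the event $\|\widehat\eta\|,\|\eta^*\|\le R$. Let $\eta_1,\eta_2\in\mathcal N_{R,j}$ approximate $\widehat\eta$ and $\eta^*$, and put $B=\{\lambda^{\eta_1}-\lambda^{\eta_2}>5\epsilon_j\}$. This set contains $\{\widehat\lambda-\lambda^*>7\epsilon_j\}$, and $\widehat\lambda-\lambda^*>3\epsilon_j$ on it. Hence
\[
3\epsilon_jY_B\le E_B^{\widehat\eta}-E_B^*\le2\epsilon_jY_B+\{Q(\widehat\eta)+Q(\eta^*)\}\ell_{R,j}/\epsilon_j ,
\]
so $Y_B\le O_p(1)\ell_{R,j}/\epsilon_j^2$. Exchange $\eta_1$ and $\eta_2$ to handle the other sign, and use Eq.~(\ref{D1}). This gives $m\mu(|\widehat\lambda-\lambda^*|>7\epsilon_j)\le O_p(1)\epsilon_j^{-2-2\rho}$, uniformly in $j$. The hazards are bounded above and below, so
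\[
\sup_{y>0}y^{2+2\rho}\mu(|r|>y)=O_p(1/m).
\]
Integrating this tail bound yields
\begin{equation}\label{D2}
\|r\|_a^a=a\int_0^{\|r\|_\infty}y^{a-1}\mu(|r|>y)\,dy\le O_p(1/m)\,\|r\|_\infty^{2(s-\rho)} .
\end{equation}
In particular $\|r\|_1=o_p(1)$. The family $\{\ln\lambda^*-\ln\lambda^\eta:\|\eta\|\le R\}$ is totally bounded in $L^\infty(\mu)$, so $\|r\|_\infty=o_p(1)$. Inserting this in Eq.~(\ref{D2}) gives the last assertion.
\end{proof}

\noindent{\it Linearization.} Put $\delta=\eta^*-\widehat\eta$ and $D=H^*-\widehat H$. Then
\[
|D_t|\lesssim\int_0^t|r|,\qquad D_t=\int_0^tr\widehat\lambda+O\Big(\int_0^tr^2\Big).
\]
Since $r=\la\delta,\Phi^*\ra+\la\widehat\eta,\Phi^*-\widehat\Phi\ra$, we have $\|\la\delta,\Phi^*\ra\|_a\lesssim\|r\|_a$. By homogeneity, Assumption 3 reads
\begin{equation}\label{D3}
\|\la v,\dot\Phi^*\ra\|_b\le c_0\|\la v,\Phi^*\ra\|_a^s\|v\|^{1-s}\qquad(v\in\cE).
\end{equation}
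Thus $\|\la\delta,\dot\Phi^*\ra\|_b\lesssim\|r\|_a^s$.

Next, Taylor's theorem in $h$ gives
\[
r=\la\delta,\widehat\Phi\ra+\la\eta^*,\Phi^*-\widehat\Phi\ra
=\la\delta,\widehat\Phi\ra+\la\widehat\eta,\dot\Phi^{\widehat\eta}\ra D+\la\delta,\dot\Phi^*\ra D+O(D^2),
\]
and therefore
\begin{equation}\label{D4}
(1-\cV_{\widehat\eta})\big(r-\la\delta,\widehat\Psi\ra\big)=\la\delta,\dot\Phi^*\ra D+O\Big(\int_0^\cdot r^2\Big).
\end{equation}
This pathwise identity holds for any two parameters in a bounded set. Since $|r|\lesssim\|\delta\|$, it shows that $\Psi^\eta$ is the gradient of $\ln\lambda^\eta$, with a uniformly quadratic remainder.

We have $1/a+1/b=1/2$ and $1+s=a/2$. Also $\|r\|_4^4\lesssim\|r\|_a^a$, because $a\le4$ and $r$ is bounded. H\"older's inequality in Eq.~(\ref{D4}) and Lemma 4 give
\begin{equation}\label{D5}
\|\lambda^*/\widehat\lambda-1-\la\delta,\widehat\Psi\ra\|_2\lesssim\|r\|_a^{1+s}+\|r\|_4^2\lesssim\|r\|_a^{a/2}=o_p(m^{-1/2}).
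\end{equation}

\noindent{\it Verification of Eq.~(\ref{P}).} Landau's inequality $\sup|\partial_hF|^2\le4\sup|F|\,\sup|\partial_h^2F|$ shows that $\{\la v,\dot\Phi^*\ra:\|v\|\le R\}$ is totally bounded in $L^\infty(\mu)$. Hence $\|\la\delta,\dot\Phi^*\ra\|_\infty=o_p(1)$. Since
\[
\la\widehat\eta,\dot\Phi^{\widehat\eta}\ra-\la\eta^*,\dot\Phi^*\ra=-\la\delta,\dot\Phi^*\ra+O(|D|),
\]
the operator $\cV_{\widehat\eta}-\cV_{\eta^*}$ has norm $o_p(1)$ on $L^2(\mu)$ and on $L^\infty(\mu)$. The identity
\begin{equation}\label{D6}
(1-\cV_{\widehat\eta})(\widehat\Psi-\Psi^*)=\widehat\Phi-\Phi^*+(\cV_{\widehat\eta}-\cV_{\eta^*})\Psi^*
\end{equation}
then gives $\|\widehat\Psi-\Psi^*\|_\infty=o_p(1)$.

For the last term of Eq.~(\ref{P}), use $|\la v,\Phi^*\ra|\lesssim\|v\|$ in Eq.~(\ref{D3}) to get
\[
\|\la v,\dot\Phi^*\ra\|_b\lesssim\|\la v,\Phi^*\ra\|_2^{2/b}\|v\|^{2/a}\lesssim m^{1/a}|v|_* .
\]
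By Taylor's theorem and Lemma 4, uniformly in $v$,
\[
\|\la v,\widehat\Phi-\Phi^*\ra\|_2\lesssim\|\la v,\dot\Phi^*\ra\|_b\|D\|_a+\|v\|\|D\|_4^2
\lesssim\big(m^{1/a}\|r\|_a+m^{1/2}\|r\|_a^{a/2}\big)|v|_*=o_p(1)|v|_* .
\]
Pairing Eq.~(\ref{D6}) with $v$ completes the verification.

\medskip\noindent{\it Conclusion.} Let $\cI$ be nonsingular. Equation (\ref{D5}) and Lemma 4 give $\la\delta,J\delta\ra=o_p(1)$. By Eq.~(\ref{D5}) and Lemma 2, the conditional bias of $\theta^\dagger$ is
\[
-\la\ee,\delta\ra+\int\widehat w\widehat\lambda\Big(\frac{\lambda^*}{\widehat\lambda}-1\Big)d\mu
=\la J\overline v-\ee,\delta\ra+\|\widehat w\|_2\,o_p(m^{-1/2})=o_p(m^{-1/2}).
\]
The parts of Appendix \ref{appB} on stochastic terms, efficiency and singular information use only $\|\widehat w-w^*\|_2=o_p(1)$, $\|\widetilde\lambda-\lambda^*\|_\infty=o_p(1)$, and the uniform expansion of $\ln\lambda^\eta$. They apply without change. \qed

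\section{Proofs of Propositions 4 and 5}\label{appE}
The unit ball of $\cH_{k+k_g}$ is contained in the sum of the two unit balls. So $K$ has the larger of the two entropy exponents. Since $W>0$, each $\varphi_\xi$ maps $[0,\infty)$ onto itself with positive derivative. The inverse function theorem shows that $g$ is $C^\nu$ when $L$ is $C^{\nu+1}$, and real-analytic when $L$ is.

\begin{proof}[Proof of Proposition 4]
Multiply $g$ by a smooth compactly supported function of $h$ that equals 1 on the bounded range of $H^*$. The product lies in $\cH_{k_g}$ and gives the same hazard. Since $\nu>l+(q+1)/2$, the Sobolev embedding bounds $l$ derivatives in $h$ over the unit ball. The exponent of $k_g$ is $(q+1)/(2\nu)<1/2\le s$. Thus Assumption 2 holds with $\rho<s$.

Let $\Delta'=\Delta\inf\lambda^*$. We need the following Gagliardo--Nirenberg inequality. If $\psi$ and its first $l$ derivatives are uniformly bounded on an interval $I$ of length at least $\Delta'$, then
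\begin{equation}\label{GN}
\int_I|\psi'|^b\lesssim\int_I|\psi|^a .
\end{equation}
To prove it, let $\psi^\sharp$ be the Hardy--Littlewood maximal function of $\psi1_I$. For $\epsilon\le\Delta'/2$, each $h\in I$ is an endpoint of a subinterval of length $\epsilon$. Taylor's theorem and the equivalence of norms on polynomials of degree less than $l$ give $|\psi'(h)|\lesssim\psi^\sharp(h)/\epsilon+\epsilon^{l-1}$. Taking $\epsilon$ to be a small multiple of $\psi^\sharp(h)^{1/l}$ gives $|\psi'|\lesssim(\psi^\sharp)^s$. As $bs=a>1$, the maximal inequality proves Eq.~(\ref{GN}).

Fix $\|(\theta,F)\|\le1$. On $\{t_j<T\wedge C\}$, define the $\mathcal F_{t_j}$-measurable function $\psi(h)=\theta'A_{t_j+}+F(X_{t_j+},H^*_{t_j}+h)$. Let $U$ be the increase of $H^*$ between $t_j$ and $t_{j+1}\wedge T\wedge C$. Then $P(U\ge\Delta'\mid\mathcal F_{t_j})\ge c$. Applying Eq.~(\ref{GN}) on $[0,\max(U,\Delta')]$ gives
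\[
\E\Big[\int_0^U|\psi'|^b\,\Big|\,\mathcal F_{t_j}\Big]\lesssim\E\Big[\int_0^U|\psi|^a\,\Big|\,\mathcal F_{t_j}\Big]+\int_0^{\Delta'}|\psi|^a\le(1+c^{-1})\,\E\Big[\int_0^U|\psi|^a\,\Big|\,\mathcal F_{t_j}\Big].
\]
Change variables by $dh=\lambda^*dt$, take expectations and sum over $j$. This gives $\|\partial_hF(X,H^*)\|_b^b\lesssim\|\theta'A+F(X,H^*)\|_a^a$, which is Assumption 3.
\end{proof}

\begin{proof}[Proof of Proposition 5]
For small $\epsilon$, the true $g$ is holomorphic and bounded on $\Omega$. By Cauchy's estimates, the unit ball of the holomorphic space is bounded on compact subsets of $\Omega$, together with all derivatives. Assumption 2 therefore holds for every $\rho\in(0,1)$. It remains to prove the stability inequality for some $s>0$.

We use propagation of smallness from measurable sets \cite{Ves,AEWZ}. Let $\psi$ be holomorphic and bounded by a fixed constant on a fixed complex neighborhood of a compact real box $\mathcal Q$. Let $\mathcal S\subset\mathcal Q$ have Lebesgue measure at least $c>0$. Then
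\begin{equation}\label{small}
\sup_{\mathcal Q}\,(|\psi|+|\nabla\psi|)\le c_1\Big(\int_{\mathcal S}|\psi|\Big)^\vartheta ,
\end{equation}
where $c_1$ and $\vartheta\in(0,1)$ depend only on the bound, the box, the neighborhood and $c$. The cited estimate bounds $\sup|\psi|$ on a ball. The form (\ref{small}) follows by a finite chain of balls and Landau's inequality.

Fix $\|(\theta,F)\|\le1$, and write $F(x,h)=f(x)+g_1(\xi,h)$ for $h\le\overline h$, with $f$ and $g_1$ in their unit balls. Put $y=\|\theta'A+F(X,H^*)\|_1$. By hypothesis, there are $c>0$ and a set $\mathcal G$ of values of $(A,X)$, of positive $\mu$-measure, with the following property. On $\mathcal G$, the conditional law of $H^*$ dominates $c$ times Lebesgue measure on some set of length at least $c$.

Apply Eq.~(\ref{small}) to $h\mapsto\theta'A+f(X)+g_1(V,h)$ and integrate over $\mathcal G$. This gives
\[
\int_{\mathcal G}\ \sup_{h\le\overline h}|\partial_hg_1(V,h)|^{1/\vartheta}\,d\mu\lesssim y .
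\]
If $q=0$, this already says $\sup|\partial_hg_1|\lesssim y^\vartheta$.

If $q\ge1$, the $V$-marginal of $\mu$ restricted to $\mathcal G$ is nonzero and absolutely continuous. Its density is thus bounded below on a fixed set $\mathcal S_V$ of positive measure. Jensen's inequality gives $\int_{\mathcal S_V\times[0,\overline h]}|\partial_hg_1|\lesssim y^\vartheta$. A second use of Eq.~(\ref{small}), now for $\partial_hg_1$ on $[0,1]^q\times[0,\overline h]$, gives $\sup|\partial_hg_1|\lesssim y^s$ for some $s\in(0,1)$.

In both cases $y\lesssim\|\theta'A+F(X,H^*)\|_a$, so Assumption 3 holds on taking $\rho<s$.
\end{proof}

\end{document}
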